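# A CONSTANT-PROBE BOTTLENECK FOR LENGTH GENERALIZATION IN HYBRID MODELS OVER GROWING ALPHABETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Over a finite alphabet, a communication bottleneck predicts that Hybrid models do not length generalize on copying, addition or multiplication. Over a growing alphabet this bottleneck disappears, because index hints let attention move linearly many bits across a cut. We identify a bottleneck that remains. Every H-RASP program can be evaluated exactly with a constant number of memory probes per token. So can every softmax Hybrid of bounded norm and precision whose recurrent layers have bounded outputs and logarithmic memory, whatever its width and absolute positional embeddings. We use this to show that digit-by-digit multiplication of $n$-bit numbers needs $\Omega(n\log n/\log\log n)$ tokens under every choice of index hints, even with a scratchpad. For H-RASP without a scratchpad the bound improves to $\Omega(n\log n)$, which is optimal for an explicit carry-less product.

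## 1 INTRODUCTION

Anonymous (2026) introduced H-RASP to predict length generalization in models that combine attention with Linear RNNs. Their negative prediction for Hybrids, Theorem 3, rests on communication complexity and is stated for finite alphabets.

H-RASP itself contains two ways around that obstacle. **Prefix product** solves addition once the operands are serialized digit by digit. **Match** retrieves any earlier bit from its index hint, a task of linear one-way communication complexity. It is natural to ask whether the two together rescue multiplication, and what limits a Hybrid that has both.

We make the following contributions:

- We show that H-RASP programs and bounded Hybrids need only $O(1)$ memory probes per token (Theorem 1). Lower bounds for dynamic data structures therefore become barriers to length generalization (Corollary 1).
- We show that no hint scheme of linear length rescues digit-by-digit multiplication. Below order $n\log n/\log\log n$ tokens, accuracy on random operands tends to zero (Theorem 2).
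- For H-RASP without a scratchpad, we remove the $\log\log n$ factor and give a task that needs exactly $\Theta(n\log n)$ tokens (Theorem 3).

None of these results uses a complexity conjecture.

## 2 BACKGROUND & PRELIMINARIES

Inputs have at most $N$ tokens from $\Sigma\cup\mathcal C$, where $\Sigma$ is fixed and $\mathcal C=\{c_1,\dots,c_N\}$. Logarithms are binary.

### 2.1 Sequence Model Architectures

**Definition 1 (Bounded Hybrids).** Fix an integer $R\ge|\Sigma|$ and let $\mathbb G=2^{-R}\mathbb Z$. An *$R$-bounded Hybrid with memory $M$* has arbitrary width $d$. Its residual vector $h_i$ starts as a token embedding plus a positional embedding, both in $\mathbb G^d$ with Euclidean norm at most $R$. At most $R$ sublayers follow, each of one of two kinds.

1. An **attention** sublayer has at most $R$ heads. Each head adds
$$\operatorname{round}\Big(\sum_{j\le i}\alpha_{ij}Vh_j\Big),\qquad \alpha_{ij}\propto\varphi_i(h_j^\top Ah_i),\qquad \sum_{j\le i}\alpha_{ij}=1.$$
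The matrices $A,V$ have entries in $\mathbb G$ and spectral norm at most $R$. The function $\varphi_i\ge0$ is arbitrary, provided the weights do not all vanish. Each coordinate is rounded to a nearest multiple of $2^{-p}$, where $0\le p\le R$.
2. A **narrow** sublayer adds a vector in $\mathbb G^d$ of norm at most $R$, supported on a fixed set of at most $R$ coordinates. An arbitrary deterministic rule computes this vector, and a new state, from $h_i$ and the previous state. These states have $M$ bits in total.

The prediction at a position is any function of its final residual.

The model may change arbitrarily with $N$, as long as $R$ stays fixed. The choice of $\varphi_i$ covers softmax with or without $\log N$ scaling. We require neither translation invariance nor locality.

**Relation to the regularizer:** Bounding the Hybrid regularizer of Anonymous (2026) bounds depth, heads, precision and the norms above. It also confines MLP and recurrent outputs to boundedly many coordinates, as in their Lemma 3. Rounding of head outputs follows their Section 2.1.

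We add two hypotheses: recurrent outputs are bounded, as after an output normalization, and recurrent states have $M$ bits. Some such restrictions are needed for a bottleneck argument. For example, the exact recurrence $S_t=S_{t-1}/2+x_t$ stores its entire input. In exchange, our recurrences may be nonlinear.

As in their Theorem 2, we rule out length generalization by showing that models of bounded complexity cannot solve the task at all sizes.

### 2.2 H-RASP and Cell Probes

**H-RASP:** A program is a finite sequence of operations evaluated at every position. These are tests for symbols of $\Sigma$, Boolean and periodic operations, fixed-offset lookups, prefix counts, and finite-monoid prefix products with membership tests. Counts and constants can be added, subtracted, selected conditionally and compared. Match computes
$$\#[j\le i,\ w_{j-\delta}=w_{i-\gamma}+\tau]\ P(j),$$
where both tokens lie in $\mathcal C$ and $c_k+\tau=c_{k+\tau}$. Our lower bounds also allow conjunctions of such equalities, as in Sarrof et al. (2026). Predictions are functions of the Boolean values at a position.

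**Probe machines:** A probe machine reads tokens from left to right. It has a control state and a table of initially blank cells, with addresses and contents of $O(\log N)$ bits. A *probe* reads one cell and may overwrite it. All other computation is free.

## 3 THEORETICAL RESULTS

Implicit constants depend only on $R$ or the program, and on $\varepsilon$ where it appears. For programs we set $M=0$.

### 3.1 Upper Bounds on a Growing Alphabet

**Theorem 1 (Constant-Probe Bottleneck).** *Every H-RASP program, and every $R$-bounded Hybrid with memory $M$, is simulated exactly by a probe machine with $M+O(\log N)$ control bits and $O(1)$ probes per token.*

*Proof idea.* Residuals are sparse, so attention is determined by counts of small sets of features. The difficulty is knowing which counts to read. A head can retrieve an unknown symbol, and negative scores let it ignore almost all the context while doing so. We maintain summaries of constant size that retain every symbol any such query could retrieve. The full proof is in Appendix A.1.

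For example, consider *dynamic connectivity*. Vertices are tokens of $\mathcal C$. Each operation inserts an edge, deletes an edge, or asks whether two vertices are connected. A query must be answered before the next operation is read.

**Corollary 1.** *For some $m=n^{O(1)}$, solving all sequences of $m$ operations on $n$ vertices takes $\Omega(m\log n)$ tokens in the worst case. This holds for H-RASP programs and for $R$-bounded Hybrids with $M=O(\log n)$ and $N=n^{O(1)}$, even with a chain of thought over all of $\Sigma\cup\mathcal C$.*

*Proof.* Store the control state in $O(1)$ cells and simulate both input and generated tokens. This gives a data structure making $O(1)$ probes per token. With $O(\log n)$-bit cells, dynamic connectivity requires $\Omega(\log n)$ amortized probes per operation on sequences of polynomial length (Pătraşcu & Demaine, 2006, Theorem 2.4). □

### 3.2 Multiplication with Arbitrary Hints

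Let $n$ be a power of two, let $x,y<2^n$, and let $z=xy$. Bits are indexed from the least significant.

**Definition 2 (Layouts).** A *layout* divides $N$ positions into consecutive rounds $0,\dots,n-1$. Round $t$ has one data position, whose token in $\Sigma$ encodes $(x_t,y_t)$. Every other position is designated as one of the following:

- a *hint*, holding any token of $\Sigma\cup\mathcal C$ chosen independently of the operands;
- a *scratch* position, holding the token of $\Sigma$ predicted at the previous position.

Each of $z_0,\dots,z_{n-1}$ has a designated position where it must be predicted. The layout has *delay* $\Delta$ if the position for $z_t$ always lies in rounds $t,\dots,t+\Delta$.

Digit-by-digit addition needs one token per round and no delay. For multiplication we use the multiplier of Paterson et al. (1974),
$$K=\sum_{2^k<n}2^{2^k}.$$
A sequence of models, one for each $n$, *fails* if its probability of predicting all $n$ bits correctly is

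1. at most $2^{-n/4}$ for large $n$, when $x$ is uniform and $y=K$; and
2. $o(1)$ when $x,y$ are independent and uniform.

**Theorem 2 (Hints Do Not Rescue Multiplication).** *Fix $0<\varepsilon<1$ and either $R$ or an H-RASP program. There is $\kappa>0$ with the following property. If $M,\Delta\le n^{1-\varepsilon}$ and*
$$N\le\kappa\,\frac{n\log n}{\log\log n},$$
*then the program, or any sequence of $R$-bounded Hybrids, fails under every choice of layouts.*

This does not follow from the statement of Theorem 1. For binary digits and logarithmic cells, the cell-probe complexity of this task is only $\Theta(n)$ (Clifford & Jalsenius, 2011).

*Proof idea.* Multiplication moves $\Omega(n)$ bits between adjacent blocks at each of $\Omega(\log n)$ scales, and each probe can be charged to one scale. We show that, given $o(n)$ bits of advice, the probes of a Hybrid carry only $O(\log\log n)$ bits on average. The full proof is in Appendices A.2 and A.3.

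### 3.3 A Tight Bound for H-RASP

The *carry-less* product of $x$ and $K$ has bits $z_t=\bigoplus_{2^k\le t}x_{t-2^k}$.

**Theorem 3 (Optimal Hint Length).**

1. *For every H-RASP program and $0<\varepsilon<1$, there is $\kappa>0$ such that the program fails on all layouts without scratch positions that have $\Delta\le n^{1-\varepsilon}$ and $N\le\kappa n\log n$. The bound $2^{-n/4}$ also holds for the carry-less product with $K$.*
2. *One H-RASP program computes the carry-less product with $K$, with no delay, no scratch positions and $N\le n(\log n+2)$.*

*Proof.* Part 1 is proved in Appendix A.4. For part 2, round $t$ consists of $c_{t+1}$, the data token, and then the hints $c_{t+1-2^k}$ for all $2^k\le t$. Let $X(j)$ say that $j$ is a data position whose $x$-bit is 1, and put
$$P(i):=\big[\#[j\le i,\ w_{j-1}=w_i]\ X(j)\ge1\big].$$
At the hint $c_{t+1-2^k}$, this predicate equals $x_{t-2^k}$. A prefix product simulates the two-state automaton that resets at data positions and flips when $P$ holds. Its state at the end of round $t$ is $z_t$. □

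## 4 DISCUSSION

**Related Work:** The communication bounds of Huang et al. (2025) and Anonymous (2026) concern finite alphabets. Sarrof et al. (2026) obtain negative results for C\*-RASP by restricting to a finite alphabet. These arguments do not address arbitrary hints. Empirically, index hints help with addition (Zhou et al., 2024), and position coupling with a quadratic scratchpad helps with multiplication (Cho et al., 2025). With an unlimited chain of thought, C\*-RASP is Turing complete (Kraus et al., 2026).

Amiri et al. (2025) and Baliga & Kim (2026) study scratchpad length for multiplication under hard attention. Our superlinear bounds allow softmax, counting and recurrence, but concern the digit-by-digit format. The closest result to Theorem 1 is by Brösamle (2026), who obtains constant cost per token by replacing softmax with an exact dictionary lookup. Theorem 1 derives a constant probe count for softmax itself.

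Charging probes to a tree of time intervals is due to Cook & Aanderaa (1969), Paterson et al. (1974) and Pătraşcu & Demaine (2006). Paterson et al. prove bounds of the same orders as ours, for bounded-activity machines and Turing machines. Our additions are the simulation of attention and the control of its unbounded counters and retrieved symbols. Lemma 2 combines the idea of Misra & Gries (1982) with sunflower plucking, as used by Razborov (1985).

**Limitations & Future Work:** The results on networks require Definition 1. They do not cover unbounded recurrent outputs, unrounded attention outputs or rotary encodings. Theorem 2 does not cover models that write their own hints, or formats that present both operands before any answer. Tightness is proved only for the carry-less product with $K$. The bounds are asymptotic, and we report no experiments.

## 5 CONCLUSION

A growing alphabet lets a bounded Hybrid communicate linearly many bits across a cut, but its attention still amounts to a constant number of probes per token. Multiplication needs linear communication at logarithmically many scales. Digit-by-digit serialization therefore cannot rescue it with any constant number of hints per digit.

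## A MAIN PROOFS

### A.1 The Constant-Probe Simulation

Rounding at most doubles the absolute value of a coordinate. By induction over sublayers, all residuals lie in $\mathbb G^d$ and have norm at most a constant $\rho$. They therefore have at most $s=\lceil\rho^24^R\rceil$ nonzero entries.

A *feature* is a pair $(u,a)$, where $u$ is a coordinate, $a\in\mathbb G\setminus\{0\}$ and $|a|\le\rho$. We identify a residual with its set of at most $s$ features. Features on coordinates $u,u'$ are *adjacent* if $u=u'$, or if some matrix $A$ or $V$ is nonzero at $(u,u')$ or $(u',u)$.

Every row and column of these matrices has norm at most $R$, hence $O(1)$ nonzero entries. Each feature thus has $O(1)$ neighbors. Only features within bounded distance of an embedding or a narrow coordinate are ever used. There are $O(N)$ of them, so each has an $O(\log N)$-bit name.

Fix an attention sublayer with inputs $h_j$. Let $Q_i$ be the set of features adjacent to some feature of $h_i$. Then $|Q_i|\le q$ for a constant $q\ge1$. For $S\subseteq Q_i$, define the group
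$$G_{i,S}=\{j\le i:h_j\cap Q_i=S\}.$$
For each head, the score $h_j^\top Ah_i$ on this group is determined by $S$ and $h_i$.

An element is *$\eta$-heavy* in a nonempty sequence of sets if it belongs to at least an $\eta$ fraction of them.

**Lemma 1 (Outputs Come from Heavy Features).** *There is a constant $\eta\in(0,1)$ with the following property. If a head has nonzero output in coordinate $u$ at position $i$, then the features on $u$ are adjacent to a feature that is $\eta$-heavy in $(h_j)_{j\in G_{i,S}}$ for some $S$.*

*Proof.* Before rounding, the output in coordinate $u$ is
$$\sum_{f=(u',a)}V_{uu'}\,a\,\mu(f),\qquad \mu(f)=\sum_{j\le i:\,f\in h_j}\alpha_{ij}.\tag{1}$$
The sum of the coefficients $|V_{uu'}a|$ is at most a constant $C\ge1$. Each $\mu(f)$ is a convex combination of the frequencies of $f$ in the nonempty groups. Take $\eta=2^{-R-1}/C$. If no feature with a nonzero coefficient is heavy, (1) has absolute value below $2^{-R-1}$ and rounds to zero. □

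**Lemma 2 (Summaries under Exclusion).** *For constants $s,q,\eta$, a stream $F_1,F_2,\dots$ of sets of size at most $s$ can be summarized by $O(1)$ stored sets with positive integer weights, so that:*

1. *Inserting $F$ uses only $F$ and the summary. It changes the weights by $O(1)$ in total, and only subsets of $F$ gain weight.*
2. *For every $Q$ with $|Q|\le q$, each element that is $\eta$-heavy among the $F_j$ disjoint from $Q$ lies in a stored set.*

*Proof.* Fix an integer $r>\max(2qs,2s/\eta)$. An *$r$-sunflower* consists of $r$ distinct sets whose pairwise intersections all equal one set, the core. A family of $t$-element sets without an $r$-sunflower has at most $t!(r-1)^t$ members (Erdős & Rado, 1960).

To insert $F$, add 1 to its weight. If the stored sets of size $|F|$ now contain an $r$-sunflower, choose one and subtract 1 from each member. Then recursively insert its core $r$ times. Sets of weight zero are discarded.

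Suppose there was no sunflower of equal-sized stored sets before the call. Any new one contains $F$, whose previous weight must have been zero. The subtraction therefore restores this property, and only $O(1)$ sets are stored. The core is a proper subset of $F$, so the recursion has depth at most $s$. This proves part 1.

For part 2, attach a probability distribution on stream indices to every unit of weight, including units awaiting insertion. We maintain three invariants:

- The distributions together give total mass 1 to each index.
- A unit on a set $C$ is supported on indices $j$ with $C\subseteq F_j$.
- For that unit, each $e\notin C$ satisfies $\Pr[e\in F_j]\le(s-|C|)/r$.

A new stream element receives the point mass at its index. When a sunflower of $t$-element sets is removed, each of the $r$ units on its core $C$ receives the average of the removed distributions. An element outside $C$ belongs to at most one member of the sunflower. Its probability is thus at most $1/r+(s-t)/r\le(s-|C|)/r$. All three invariants persist.

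Now let $e$ lie in no stored set. A unit whose set meets $Q$ puts no mass on the $F_j$ disjoint from $Q$. Every other unit puts mass at least $1-qs/r\ge1/2$ on them, and mass at most $s/r$ on sets containing $e$. Summing over units, the frequency of $e$ among the sets disjoint from $Q$ is at most $2s/r<\eta$. □

**Proof of Theorem 1.** For a Hybrid, the control state holds the position, the narrow states and the last prediction. For each attention sublayer and each feature set $T$ with $|T|\le s$, one cell holds

- the count $\#(T)=|\{j\le i:T\subseteq h_j\}|$;
- the summary from Lemma 2 of these residuals $h_j$.

Addresses and contents take $O(\log N)$ bits. Sets larger than $s$ have count zero.

At position $i$, process the sublayers in order. Narrow sublayers need no probes. For an attention sublayer, first update the at most $2^s$ cells $T\subseteq h_i$. Then read the cells $S\subseteq Q_i$.

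The group $G_{i,S}$ consists of the positions whose residuals contain $S$ and avoid $Q_i\setminus S$. By Lemma 2, the summaries just read contain every feature that is heavy in any group. By Lemma 1, this leaves $O(1)$ coordinates where an output can be nonzero.

Evaluating (1) on these coordinates requires $\mu(f)$ for $O(1)$ features $f$. Inclusion–exclusion gives
$$|\{j\in G_{i,S}:f\in h_j\}|=\sum_{S\subseteq S'\subseteq Q_i}(-1)^{|S'\setminus S|}\,\#(S'\cup\{f\}).$$
The same formula without $f$ gives $|G_{i,S}|$. Hence $O(1)$ further probes determine all head outputs exactly.

For a program, the control state holds the position, all prefix counts and monoid values, and the last $O(1)$ tokens and truth values. Each Match operation has a table of counters. Position $i$ probes the counter addressed by $(w_{i-\delta_k})_k$, incrementing it if $P(i)$ holds, and then reads the counter addressed by $(w_{i-\gamma_k}+\tau_k)_k$. Here $k$ ranges over the conjuncts. Undefined addresses are skipped and give count zero. □

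### A.2 Multiplication Needs Communication at Every Scale

A *node* of size $\ell=2^k$ is a pair of adjacent blocks of rounds
$$I=[t_0,t_0+\ell),\qquad J=[t_0+\ell,t_0+2\ell),\qquad 2\ell\mid t_0.$$
We also write $I,J$ for the positions in these rounds. A *scale* is a size with $n^{1-\varepsilon/2}\le\ell\le n/2$. There are $\Omega(\log n)$ scales, with at most $n^{\varepsilon/2}$ nodes in total.

**Lemma 3 (Compression).** *Suppose that for all large $n$ there is a decoder with the following property. For every $(x,y)$, some scale and some advice string of at most $n/5$ bits let it compute the model's predictions in $J$, at every node of that scale. Besides the scale and advice, it uses only $y$ and the bits of $x$ before $I$ and in $J$. Then the model fails. The bound $2^{-n/4}$ also holds for the carry-less product with $K$.*

*Proof.* Write $x=x'+2^{t_0}u$, where $u<2^\ell$ is formed by the bits in $I$. With $e=\lfloor x'y/2^{t_0}\rfloor$, the bits of $z$ in $J$ form the number
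$$z_J=\lfloor(e+uy)/2^\ell\rfloor\bmod2^\ell.$$
Bits of $x$ after $J$ do not affect it.

For $y=K$, each value of $z_J$ arises from at most two values of $u$ (Paterson et al., 1974). Indeed, we may replace $y$ by $K\bmod2^{2\ell}\in[2^\ell,2^{\ell+1})$. The floors are then distinct integers that differ by less than $2^{\ell+1}$.

For the carry-less product and $t\in J$, the bit $z_t$ is the sum of $x_{t-\ell}$, some later bits in $I\cup J$, and some bits before $I$. So $z_J$ determines $u$, from its highest bit downward.

Encode each $x$ on which the model is correct by

- the scale and the advice;
- its $n/2$ bits in the blocks $J$;
- for each node, the last $\Delta$ bits of $z_J$ and one bit selecting $u$.

Decode the nodes from left to right. The predictions in $J$ supply the remaining bits of $z_J$, and we recover the bits in $I$. The encoding has at most $n/2+n/5+o(n)$ bits. For large $n$, the model is therefore correct on at most $2^{3n/4}$ values of $x$.

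Now let $y$ be uniform. If $u'\ne u$ gives the same $z_J$, then $(u-u')y$ is at distance less than $2^\ell$ from zero modulo $2^{2\ell}$. This product is uniform over the multiples of some $2^b$ with $b<\ell$, so the event has probability below $2^{1-\ell}$.

The expected number of consistent values of $u$ at a node is thus at most 3. By Markov's inequality, their total over all scales is at most $n^{3/4}$ with probability $1-o(1)$. In that event, unary ranks select the true values using $o(n)$ bits. The same counting argument, applied for each $y$, gives accuracy $o(1)$. □

### A.3 Proof of Theorem 2

A retrieved feature ordinarily takes $\Theta(\log N)$ bits to name. The next two lemmas reduce this cost.

**Lemma 4 (Few Features Are Ever Heavy).** *Consider a sequence of at most $N$ sets of size at most $s$. Only $O(\log^{q+1}N)$ elements are $\eta$-heavy among the members of some prefix that avoid some set $Q$ with $|Q|\le q$.*

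*Proof.* Put $\theta=\eta/(2q)$. For a set $E$, let $W_E$ contain the elements that are $\theta$-heavy in some prefix of the subsequence avoiding $E$.

Such an element is still $\theta/2$-heavy when the prefix is extended to the next power of two, or to the end of the subsequence if that comes first. There are $O(\log N)$ such lengths, each with at most $2s/\theta$ heavy elements. Hence $|W_E|=O(\log N)$.

Call $\emptyset$ *reachable*, and call $E\cup\{e\}$ reachable if $E$ is reachable and $e\in W_E$. There are $O(\log^qN)$ reachable sets of size at most $q$.

Given a prefix and $Q$, choose a maximal reachable $E\subseteq Q$. Each element of $Q\setminus E$ lies in less than a $\theta$ fraction of the prefix members avoiding $E$. At least half of those members therefore avoid $Q$. An element that is $\eta$-heavy after excluding $Q$ is thus $\eta/2$-heavy after excluding $E$, and belongs to $W_E$. □

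**Lemma 5 (Short Lists).** *Fix a bounded Hybrid and a layout. For every input, a string $Z$ of $O(N/\log^2N)$ bits determines lists $L_1,\dots,L_N$ of size $\log^{O(1)}N$ such that $L_i$ contains every feature of every residual at position $i$.*

*Proof.* We enlarge the lists one sublayer at a time. Each position has at most $R$ possible tokens, so the initial lists have constant size. For a narrow sublayer, add all features on its output coordinates.

Suppose the lists before an attention sublayer have size at most $B=\log^{O(1)}N$. For $|T|\le s$, call $j$ a *candidate* for $T$ if $T\subseteq L_j$. Call $T$ *popular* if it has more than
$$\beta=(B+1)^s\log^{q+4}N$$
candidates. Each position is a candidate for at most $(B+1)^s$ sets. So at most $N/\log^{q+4}N$ sets are popular, and the lists determine which they are.

For popular $T$, let $W(T)$ be the set given by Lemma 4 for the actual residuals containing $T$. Append it to $Z$. Each costs $O(\log^{q+2}N)$ bits, for a total of $O(N/\log^2N)$.

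For unpopular $T$, let $W(T)$ be the union of the lists of its candidates. It has size at most $\beta B$ and needs no advice. In both cases, $W(T)$ contains every feature that is heavy in any group $G_{i,T}$.

Let $L_i'$ be the set of features adjacent to $L_i$, so that $Q_i\subseteq L_i'$. Add to $L_i$ all features adjacent to
$$\bigcup\{W(T):T\subseteq L_i',\ |T|\le s\}.$$
By Lemma 1, this covers the new residual. The lists remain polylogarithmic, and there are at most $R$ sublayers. □

**Proof of Theorem 2.** Take $\kappa\le1$, so that $n\le N\le n\log n$. Fix $(x,y)$ and run the machine from Appendix A.1. We first treat Hybrids.

For a node $v=(I,J)$, let $O_v$ be the set of cells written during $I$ and probed during $J$. Each such cell has two consecutive probes, the last in $I$ and the first in $J$. That pair of probes determines $v$. Consequently,
$$\sum_v|O_v|=O(N).\tag{2}$$

For a cell $T\in O_v$, let $m_v(T)\ge1$ count the positions $j\in I$ with $T\subseteq L_j$. The message for $v$ has three parts.

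1. The control state after $I$, and $|O_v|$. This takes $M+O(\log N)$ bits.
2. The places in the probe sequence of $J$ where the cells of $O_v$ are first probed. Each gap $g\ge1$ between places takes $O(\log(2g))$ bits in a self-delimiting code.
3. For each such cell $T$, in this order, its contents after $I$, described relative to its contents before $I$.

Part 3 costs $O(\log(2m_v(T))+\log\log N)$ bits per cell. To see this, note that the cell receives at most $m_v(T)$ insertions. Its count and each weight therefore change by $O(m_v(T))$. By Lemma 2, each of its $O(1)$ stored sets was either stored before $I$ or is a subset of an inserted residual $h_j$. In the first case, $O(1)$ bits identify it. In the second, we name $j$ among the $m_v(T)$ candidates and name at most $s$ features in $L_j$.

The decoder obtains the lists from $Z$ and simulates the rounds before $I$. It skips $I$, loads the control state, and simulates $J$, generating scratch tokens as it goes. At each marked probe it knows the address and uses part 3 to update the cell. Every other cell it probes already has the correct contents. It thus obtains all predictions in $J$.

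At one scale, the gaps sum to $O(N)$ and the numbers $m_v(T)$ sum to at most $N\log^{O(1)}N$. Over all scales, these numbers together sum to at most $N\Lambda$ for some $\Lambda=\log^{O(1)}N$. By (2), there are $O(N)$ of them. Since
$$\log(2u)\le\log(2\Lambda)+u/\Lambda,$$
parts 2 and 3 take $O(N\log\log N)$ bits over all nodes.

At some scale they therefore take $O(N\log\log N/\log n)$ bits, which is at most $n/6$ for sufficiently small $\kappa$. The string $Z$ and all first parts take $o(n)$ bits. Lemma 3 now applies.

For a program, omit $Z$. Tokens of $\mathcal C$ occur only as hints, so the layout determines every probed address. Let $m_v(T)$ count the positions of $I$ that probe $T$. Part 3 is then a counter increment of at most $m_v(T)$, and the same estimates apply. □

### A.4 Proof of Theorem 3, Part 1

**Lemma 6 (Sparse Comparisons).** *Let $g_1,\dots,g_m$ be affine functions of real variables $\xi_T$, where $\xi_T$ occurs in at most $b_T$ of them. The vector $([g_i\ge0])_i$ takes at most $\prod_T(1+b_T)$ values.*

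*Proof.* A set of indices is *shattered* if every Boolean pattern occurs on it. A family of Boolean vectors shatters at least as many sets as it has members (Pajor, 1985).

On a shattered set, the linear parts of the $g_i$ are independent. Otherwise $\sum_i\lambda_ig_i$ equals a constant $c$ for some nonzero $\lambda$ supported there. The pattern with $g_i\ge0$ exactly when $\lambda_i>0$ gives $c\ge0$. The pattern with $g_i\ge0$ exactly when $\lambda_i<0$ gives $c\le0$. At least one inequality is strict, a contradiction.

A nonzero term of a nonzero maximal minor then assigns to each index of the shattered set a distinct variable occurring in its function. We can specify the set by letting each variable select one of its at most $b_T$ functions, or none. □

Fix a program and a layout without scratch positions. For a node $v$ and a cell $T$, let $a_v(T)$ and $b_v(T)$ count the positions probing $T$ in $I$ and in $J$. These numbers depend only on the layout. Put
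$$\Phi_v=\sum_T\log\big(1+\min(a_v(T),b_v(T))\big).$$

**Communication at one node.** Fix $y$ and the bits of $x$ before $I$ and in $J$. We count the possible truth tables of the program on $J$ as the bits in $I$ vary.

First fix the control state after $I$, with $N^{O(1)}$ choices. Let $\xi_T\in[0,a_v(T)]$ be the increment of cell $T$ during $I$. Fix it whenever $a_v(T)\le b_v(T)$, with at most $2^{\Phi_v}$ choices in total. Treat the other increments as real variables.

Go through the operations in program order, with all earlier truth values on $J$ fixed. Each count at a position of $J$ is then a known affine function of the variables for cells probed at that position. A Boolean operation other than a comparison is determined. By Lemma 6, a comparison has at most $2^{\Phi_v}$ possible patterns on $J$.

There are thus $N^{O(1)}2^{O(\Phi_v)}$ truth tables. An index of $O(\Phi_v+\log N)$ bits specifies the predictions in $J$.

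**Summing over scales.** Suppose $t$ positions probe $T$. For $k\ge1$, the dyadic blocks of rounds containing at least $k$ of these positions form a tree with at most $t/k$ leaves. Nodes with $\min(a_v(T),b_v(T))\ge k$ are branching points of that tree, so there are at most $t/k$ of them.

Since $\log(1+m)=\sum_{k=1}^m\log(1+1/k)$, the total contribution of $T$ to $\sum_v\Phi_v$ is at most
$$\sum_{k\ge1}\frac tk\log(1+1/k)\le3t.$$
Summing over cells gives $\sum_v\Phi_v=O(N)$.

At some scale, all the indices together take $O(N/\log n)+o(n)$ bits. For $N\le\kappa n\log n$ with $\kappa$ sufficiently small, this is at most $n/5$ for large $n$. Lemma 3 completes the proof. □
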